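# Minimal Memory of Unconditionally Convergent Splitting Iterations with Merged Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three-block splitting (TBS) iteration for time-periodic eddy current control obtains unconditional convergence by solving two of its three blocks together. We determine what such merging can achieve. Let $A=A_1+\dots+A_m$, prescribe any family of possibly overlapping groups of blocks that may be solved together, and let $\tau$ be the least number of groups covering all blocks. We study stationary linear iterations built from these solves and from functions of single blocks, whose stationary state can be computed from the exact solution by the same operations. Such an iteration with $d\ge1$ stored vectors can converge for all symmetric positive definite blocks if and only if $d\ge\tau-1$, however many operations one step uses. For $\tau\ge3$ and blocks with spectra in $[1,\kappa]$, the best worst-case factor of a one-vector iteration with $q\ge m$ operations per step is $1-\Theta(\min\{1,q^2/\kappa\})$, even with parameters tuned to $\kappa$. Chebyshev cycles reach this order without any solve. A corresponding bound holds for preconditioners. The proof turns a convergent iteration into an embedding of vector bundles and shows that a Chern class obstructs it.

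**Keywords:** splitting iteration methods; unconditional convergence; preconditioner; minimal memory; covering number; time-periodic eddy current problem

## 1. Introduction

Our starting point is the optimal control of the time-periodic eddy current equation
$$\sigma\,\partial_t y+\operatorname{curl}(\nu\operatorname{curl}y)+\varepsilon y=u$$
with a tracking functional and a cost parameter $\beta>0$. For one frequency $\omega$, edge elements reduce the optimality conditions to a system $Ax=b$ with
$$
A=\begin{bmatrix}M&0\\0&M\end{bmatrix}
+\sqrt\beta\,\omega\begin{bmatrix}0&\mathrm iM_\sigma\\ \mathrm iM_\sigma&0\end{bmatrix}
+\sqrt\beta\begin{bmatrix}0&-K\\K&0\end{bmatrix},\tag{1}
$$
where $M$, $M_\sigma$ and $K$ are the mass, conductivity and stiffness matrices [1,2]. For constant $\sigma$, Li, Shao and Li [1] merge the first two blocks and alternate between the merged block and the third one. The resulting TBS iteration converges for every positive shift.

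Is the reduction to two groups necessary? More generally, let
$$A=A_1+\dots+A_m,\qquad m\ge2,\tag{2}$$
and let $\mathcal F$ be the family of subsets of $[m]=\{1,\dots,m\}$ whose blocks we can afford to solve together. We assume that $\mathcal F$ contains all singletons and is closed under taking subsets. Its *covering number* $\tau$ is the least number of members of $\mathcal F$ with union $[m]$. An iteration may solve with every group in $\mathcal F$, and may do so many times in each step.

Alternation between two matrices goes back to Peaceman and Rachford [3] and to Douglas and Rachford [4]. In 2003, Bai, Golub and Ng [5] applied it to the Hermitian and skew-Hermitian parts of a matrix. The preconditioned modified HSS method [6], the block alternating splitting method [7] and TBS [1] also alternate between two solves.

The difficulty with three operators was pointed out by Lions and Mercier [8]. In 2020, Ryu [9] proved that no one-vector resolvent scheme encodes the zeros of all sums of three maximal monotone operators. Malitsky and Tam [10] showed that $m-1$ vectors are necessary and sufficient when each of $m$ resolvents is used once per step. Morin, Banert and Giselsson [11] included direct evaluations, again once per operator, and [12] is a recent construction with minimal memory. These lower bounds concern general monotone operators, each accessed separately. Woodworth and Srebro [13] proved oracle lower bounds for proximal methods that do not take memory into account.

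We solve the problem for every family $\mathcal F$, within the class of consistent stationary linear schemes defined in Section 2.1. A scheme storing $d\ge1$ vectors can converge for all symmetric positive definite (SPD) blocks exactly when
$$d\ge\tau-1 .$$
Thus an unconditionally convergent splitting iteration on the original unknown exists only if the blocks fall into at most two admissible groups. If they do not, then solves cannot improve the worst-case order of a one-vector iteration over that of Chebyshev cycles, even after the parameters have been optimized.

The main difficulty is the overlap between groups. There are families for which counting dimensions does not exclude $d=1$, although $\tau$ is arbitrarily large (Example 1). We therefore use a topological obstruction.

Several ideas come from elsewhere. The iteration attaining the bound is the Douglas–Rachford method in a reduced product space; see Campoy [14]. The bundle in Lemma 1 is modelled on the use of Toeplitz operators in Bott periodicity [15]. Bergman's universal rings [16] suggested that the integer covering number should be the answer, and Villadsen [17] used characteristic classes to obstruct comparisons that rank does not obstruct. Lemma 2 combines iterated residues [18] with a recursive factorization of Birkhoff type [19]. Apart from textbook facts, the proof of the main result imports only a theorem of Deligne, stated in Section 2.3.

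Section 2 defines the iteration methods and determines the minimal memory and the optimal one-vector rate. Section 3 treats preconditioners. Section 4 gives examples and returns to system (1). Section 5 concludes.

## 2. Splitting Iteration Methods with Merged Blocks

### 2.1. The Methods and a Convergence Theorem

A *block operation* multiplies one vector by a matrix of one of the following types:

- **(a)** $f(A_i)$, where $f:(0,\infty)\to\mathbb C$ is any function. This includes $A_i$ itself, shifted inverses and exponentials.
- **(b)** $\big(\alpha I+\sum_{i\in S}\theta_iA_i\big)^{-1}$, where $\emptyset\ne S\in\mathcal F$, $\alpha\ge0$ and $\theta_i>0$.

A *block formula* is a fixed finite sequence of block operations and linear combinations with complex coefficients. It is the same for all blocks of all orders $n$. A *scheme with memory $d$* is an iteration
$$z^{(k+1)}=Tz^{(k)}+Rb,\qquad x^{(k)}=Ez^{(k)}+Fb,\qquad z^{(k)}\in(\mathbb C^n)^d,\tag{3}$$
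in which both maps are block formulas. Its *cost* $q$ is the number of block operations in the update of $z$. Temporary storage within a step is not restricted.

The scheme is *consistent* on a class of tuples $(A_1,\dots,A_m)$ if there is a block formula $Z$ such that, on this class,
$$(I-T)Z=RA,\qquad EZ+FA=I.\tag{4}$$
In words, if $Ax=b$, then $Zx$ is a stationary state with output $x$. A classical splitting iteration such as TBS has $d=1$, $Z=E=I$ and $F=0$. A scheme is *unconditionally convergent* if it is consistent and $\rho(T)<1$ for all SPD tuples.

For $\kappa>1$, let $\mathcal S_\kappa$ be the class of real SPD tuples whose blocks have spectra in $[1,\kappa]$. Identities and spectral bounds on $\mathcal S_\kappa$ also hold for complex Hermitian tuples with such spectra. Indeed, the real form of a Hermitian matrix $A_i$ is similar to $A_i\oplus\bar A_i$ by a fixed unitary matrix.

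We write $T_0\in\mathbb C^{d\times d}$ for the iteration matrix of the scalar problem $A_1=\dots=A_m=1$.

**Grouped Iteration Method.** Partition $[m]$ into $d+1$ members of $\mathcal F$, some of which may be empty. Let $B_0,\dots,B_d$ be the corresponding sums of blocks. For $\alpha>0$, one step is
$$
\begin{cases}
(d\alpha I+B_0)\,x=b+\alpha\sum_{j=1}^dz_j,\\
(\alpha I+B_j)\,x_j=\alpha(2x-z_j),& j=1,\dots,d,\\
z_j^{+}=z_j+x_j-x,& j=1,\dots,d,
\end{cases}\tag{5}
$$
with output $x$. This method is known [14]. We include the short convergence proof.

**Theorem 1** (Convergence Theorem). *Let the blocks have positive semidefinite Hermitian parts, and let $A$ be nonsingular. Then (5) is consistent and $\rho(T)<1$ for every $\alpha>0$.*

**Proof.** Substitution verifies (4) with $Z_j=I-B_j/\alpha$. For $b=0$ we have $B_0x=\alpha\sum_j(z_j-x)$ and $B_jx_j=\alpha(2x-z_j-x_j)$. Hence
$$\|z\|^2-\|z^+\|^2=\|z^+-z\|^2+\frac2\alpha\operatorname{Re}\Big(x^*B_0x+\sum_{j=1}^dx_j^*B_jx_j\Big).$$
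An eigenvector for an eigenvalue of modulus at least one must therefore satisfy $z^+=z$. Then $x_j=x$, $z=Zx$ and $Ax=0$, so $z=0$, a contradiction. $\square$

### 2.2. A Stable Iteration Gives a Bundle Embedding

A *configuration* over a compact polyhedron $\mathcal K$ consists of a complex vector bundle $W$, line bundles $L_1,\dots,L_m$, and a bundle map
$$U:L=L_1\oplus\dots\oplus L_m\to W$$
that is injective on $L_S=\bigoplus_{i\in S}L_i$ for every $S\in\mathcal F$. Let $U_i$ and $U_S$ denote the restrictions of $U$.

Choose a Hermitian metric on $W$. Give $L_i$ the metric that makes $U_i$ isometric, and make the sum $L$ orthogonal. By compactness, there is $\gamma\in(0,1]$ with $U_S^*U_S\succeq\gamma^2I$ for all $S\in\mathcal F$.

**Lemma 1.** *Fix a configuration. Let a scheme with memory $d$ and cost $q\ge1$ be consistent on $\mathcal S_\kappa$ and satisfy $\rho(T)\le\Lambda$ there, where $\Lambda\ge1$. If*
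$$|\det(I-T_0)|>\frac{4m^3(4\Lambda)^dq^2}{\gamma^2\kappa},\tag{6}$$
*then there is an injective bundle map $L\to W^{d+1}$.*

**Proof.** *Step 1: test matrices.* Let $J_i:L_i\to L$ be the inclusion. On each fibre of $W\oplus L$, put
$$u_i=\begin{bmatrix}U_i\\ sJ_i\end{bmatrix},\quad u_i^\dagger=\begin{bmatrix}U_i^*&sJ_i^*\end{bmatrix},\quad \Pi_i=\frac{u_iu_i^\dagger}{1+s^2},\quad A_i(s)=I+(\kappa-1)\Pi_i.\tag{7}$$
For real $s$, $\Pi_i$ is an orthogonal projector, so $A_i(s)$ is Hermitian with eigenvalues $1$ and $\kappa$.

An operation of type (a) equals $f(1)I+(f(\kappa)-f(1))\Pi_i$. By the Woodbury formula, an operation of type (b) equals
$$\frac1a\Big(I-u_S\big[(\Delta+U_S^*U_S)+s^2(\Delta+I)\big]^{-1}u_S^\dagger\Big).\tag{8}$$
Here $a=\alpha+\sum_{i\in S}\theta_i$ and $\Delta=\operatorname{diag}\big(a/((\kappa-1)\theta_i)\big)$. The matrix $u_S$ has columns $u_i$, and $u_S^\dagger$ has rows $u_i^\dagger$, for $i\in S$.

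These formulas extend all operations to complex $s$. Since $\Delta+U_S^*U_S\succeq\gamma^2(\Delta+I)$, simultaneous diagonalization shows that each operation is rational in $s$ and bounded at infinity. Its poles are simple and form at most $m$ pairs $\pm\mathrm iy$ with $y\ge\gamma$.

*Step 2: the spectral radius for complex $s$.* The matrix $T(s)$ is a sum of products, each of which uses each of the $q$ operations at most once. Let $B(s)=\prod(s-\mathrm iy)/(s+\mathrm iy)$, with one factor for each pair of poles of each operation. There are at most $mq$ factors, and $B(s)T(s)$ is bounded and holomorphic in the closed upper half-plane.

On the real axis, $|\operatorname{tr}(BT)^j|\le\Lambda^j\dim(W\oplus L)^d$. The maximum principle extends this bound to the half-plane. Since $\rho(X)=\limsup_j|\operatorname{tr}X^j|^{1/j}$ for every matrix $X$, we obtain
$$\rho(T(s))\le\Lambda\Big(\frac{\gamma+|s|}{\gamma-|s|}\Big)^{mq}<3\Lambda\quad\text{if }\operatorname{Im}s\ge0,\ \ |s|<s_0:=\frac{\gamma}{2mq}.\tag{9}$$
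The last inequality follows from the convexity of $\operatorname{artanh}$ on $[0,1)$.

With respect to $W\oplus L$, the diagonal blocks of each operation are even in $s$, and the off-diagonal blocks are odd. Conjugation by $\operatorname{diag}(I,sI)$, denoted by a tilde, therefore makes every block formula holomorphic in $w=s^2$ for $|w|<\gamma^2$. At $s=0$ every $A_i$ is the identity on $L$. Thus, on $W^d\oplus L^d$,
$$\widetilde T(w)=\begin{bmatrix}T_{11}(w)&T_{12}(w)\\ wT_{21}(w)&T_0+wT_{22}(w)\end{bmatrix},$$
where $T_0$ stands for $T_0\otimes I$. The blocks are holomorphic in $w$ and jointly continuous in $w$ and the point of $\mathcal K$. By (9), $\rho(\widetilde T(w))<3\Lambda$ for $|w|<s_0^2$. The identities (4) hold for $|w|<\gamma^2$ by analytic continuation.

*Step 3: a nearby singular system.* Put $w_*=-m/(\kappa+m-1)$ and $\chi(\mu)=\det(\mu I-T_0)$. For $0\le\eta\le1$, define
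$$w_\eta(\mu)=\eta\,w_*\,\chi(\mu)/\chi(1).$$
Since $\rho(T_0)\le\Lambda$ and $|w_*|\le m/\kappa$, assumption (6) gives $|w_\eta(\mu)|<s_0^2$ for $|\mu|\le3\Lambda$. In particular, $|w_*|<s_0^2$.

For $\xi\in L$, formula (7) gives
$$\widetilde A(w)\begin{bmatrix}0\\ \xi\end{bmatrix}=\begin{bmatrix}\frac{\kappa-1}{1+w}\,U\xi\\[2pt] \big(m+\frac{(\kappa-1)w}{1+w}\big)\xi\end{bmatrix}.\tag{10}$$
The second component vanishes at $w=w_*$. Set $z(\xi)=\widetilde Z(w_*)(0,\xi)$. If $U\xi=0$ and $\xi\ne0$, then (4) implies
$$\widetilde T(w_*)z(\xi)=z(\xi),\qquad z(\xi)\ne0.\tag{11}$$

*Step 4: the bundle.* Let $H=\eta w_*\operatorname{adj}(\mu I-T_0)/\chi(1)$, so that $(\mu I-T_0)H=w_\eta(\mu)I$. Then
$$\mu I-\widetilde T(w_\eta(\mu))=\begin{bmatrix}I&0\\0&\mu I-T_0\end{bmatrix}\mathcal M_\eta(\mu),\qquad \mathcal M_\eta=\begin{bmatrix}\mu I-T_{11}&-T_{12}\\-HT_{21}&I-HT_{22}\end{bmatrix},$$
with the $T_{ij}$ evaluated at $w_\eta(\mu)$. The function $\mathcal M_\eta$ is holomorphic on $|\mu|\le3\Lambda$. By Step 2, it is invertible on the circle $|\mu|=3\Lambda$.

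Consider the square-integrable functions on this circle with values in a fibre of $W^d\oplus L^d$. Let $\mathcal H_+$ and $\mathcal H_-$ be the subspaces generated by the nonnegative and the negative powers of $\mu$, with orthogonal projectors $p_\pm$. Define
$$\mathcal N_\eta=\{g\in\mathcal H_-:\mathcal M_\eta g\in\mathcal H_+\},\qquad \Theta_\eta=p_-\mathcal M_\eta^{-1}p_+\mathcal M_\eta p_- .$$
The operator $\Theta_\eta$ is the identity on $\mathcal N_\eta$. Its range lies in $\mathcal N_\eta$, because for $h\in\mathcal H_+$,
$$\mathcal M_\eta p_-\mathcal M_\eta^{-1}h=h-\mathcal M_\eta p_+\mathcal M_\eta^{-1}h\in\mathcal H_+.$$
So $\Theta_\eta$ is a projector onto $\mathcal N_\eta$, and it is norm-continuous on $\mathcal K\times[0,1]$.

For $\eta=0$ we have $H=0$, and $\mathcal N_0$ consists of the functions $\big((\mu I-T_{11}(0))^{-1}v,\,0\big)$ with $v\in W^d$. Hence the spaces $\mathcal N_\eta$ form a vector bundle over $\mathcal K\times[0,1]$. By homotopy invariance, $\mathcal N_1\cong\mathcal N_0\cong W^d$.

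Finally, consider the bundle map
$$L\to W\oplus\mathcal N_1,\qquad \xi\mapsto\Big(U\xi,\ \Theta_1\frac{z(\xi)}{\mu-1}\Big).$$
Suppose that $U\xi=0$ and $\xi\ne0$. By (11) and the invertibility of $I-T_0$, we have $\mathcal M_1(1)z(\xi)=0$. Then $z(\xi)/(\mu-1)$ is a nonzero element of $\mathcal N_1$, and $\Theta_1$ fixes it. The map is therefore injective. $\square$

### 2.3. The Obstruction

For nonempty $S\subset[m]$, let $g[x_S]$ be the divided difference of $g(t)$ at the nodes $x_i$, $i\in S$. For a polynomial $g$, this is the coefficient of $t^{|S|-1}$ in its remainder modulo $\prod_{i\in S}(t-x_i)$. It is thus defined over any commutative ring. Put
$$P(t)=t^m+c_1t^{m-1}+\dots+c_m,\qquad Q(t)=\prod_{i=1}^m(t-x_i).$$
Let $\mathcal I\subset\mathbb Q[c_1,\dots,c_m,x_1,\dots,x_m]$ be the ideal generated by all $P[x_S]$ with $\emptyset\ne S\in\mathcal F$.

**Lemma 2.** *If $1\le D<\tau$, then $(P^D)[x_{[m]}]\notin\mathcal I$.*

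**Proof.** Suppose that this polynomial lies in $\mathcal I$.

*Step 1: a partial fraction identity.* Introduce variables $t_a,\epsilon_a$ for $a\in[D]$, and substitute
$$P(t)=Q(t)+\sum_{a}\epsilon_a\frac{Q(t_a)-Q(t)}{t_a-t}.$$
At the nodes $x_i$, this polynomial agrees with $\sum_a\epsilon_aQ(t_a)/(t_a-t)$. Hence $P[x_S]=\sum_a\epsilon_a\prod_{i\notin S}(t_a-x_i)$.

Take the coefficient of $\epsilon_1\cdots\epsilon_D$ in the assumed relation, and divide it by $D!\prod_aQ(t_a)$. The result is
$$\Phi:=\sum_{i=1}^m\frac1{\prod_a(t_a-x_i)\prod_{j\ne i}(x_i-x_j)}=\sum_{a\in[D]}\ \sum_{S\in\mathcal F}\Phi_{a,S}.\tag{12}$$
Each $\Phi_{a,S}$ is a rational function whose denominator divides $\prod_{b,i}(t_b-x_i)$ and contains no factor $t_a-x_i$ with $i\notin S$.

*Step 2: residues indexed by words.* Let $\pi$ be a word containing each of the letters $t_1,\dots,t_D,x_1,\dots,x_m$ once. Let $\Psi$ be a rational function with poles only on the hyperplanes $t_b=x_i$. Define
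$$\langle\pi,\Psi\rangle=\frac1{(2\pi\mathrm i)^{m+D}}\int\frac{\Psi}{x_1}\,dt\,dx,$$
where $2\pi\mathrm i$ is the usual constant and the variables run over circles about $0$ whose radii increase in the order of the word. Exchanging two adjacent letters does not change this value, unless $\Psi$ has a pole where these two variables coincide.

For $\Psi=\Phi$, integrate from the smallest circle outwards. The first integral vanishes unless the first letter is $x_1$. The second vanishes unless the second letter is some $t_a$. In that case the remaining integrand is $\prod_{b\ne a}t_b^{-1}\prod_{j\ne1}(-x_j)^{-1}$. Thus
$$\langle\pi,\Phi\rangle=\begin{cases}(-1)^{m-1}&\text{if the word begins with }x_1t_a\text{ for some }a,\\0&\text{otherwise.}\end{cases}\tag{13}$$

Let $\mathcal U$ be the algebra of words in these letters in which the $x_i$ commute with each other, the $t_a$ commute with each other, and every word with a repeated letter is zero. It is graded by the *content* $(J,X)$ of a word, where $J\subset[D]$ and $X\subset[m]$ index the letters that occur. Write $V=([D],[m])$.

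Let $\mathcal U_{a,S}$ be the quotient in which $t_a$ also commutes with every $x_i$ for $i\notin S$. The functionals $\langle\cdot,\Phi\rangle$ and $\langle\cdot,\Phi_{a,S}\rangle$ are defined on the component of $\mathcal U$ of content $V$. The latter factors through $\mathcal U_{a,S}$.

*Step 3: an element annihilating the right side of (12).* Call a content $(J,X)$ *small* if $X$ is covered by at most $|J|$ members of $\mathcal F$, and *large* otherwise. The elements supported on small contents form a subalgebra. The content $V$ is large because $D<\tau$.

Every element $Y$ with constant term $1$ has a unique factorization
$$Y=(1+N)G,\tag{14}$$
where $N$ is supported on large contents, and $G$ is supported on small contents and has constant term $1$. Indeed, in each nonempty content, (14) determines the sum of the components of $N$ and $G$ from components with fewer letters. Exactly one of these two components is allowed to be nonzero. The same argument applies in every graded quotient of $\mathcal U$.

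Apply (14) to
$$Y=\prod_i(1-x_i)\prod_a(1+t_a)\prod_i(1+x_i)=Y_1\cdots Y_D,\qquad Y_a=\prod_i(1-x_i)\,(1+t_a)\prod_i(1+x_i).$$
The factors $Y_a$ commute. In $\mathcal U_{a,S}$ we have
$$Y_a=1+\prod_{i\in S}(1-x_i)\;t_a\prod_{i\in S}(1+x_i),$$
which is supported on small contents.

Factor $\prod_{b\ne a}Y_b=(1+N')G'$ as in (14). Then $N'$ does not contain $t_a$, and $Y=(1+N')(G'Y_a)$. By uniqueness, $N=N'$ in $\mathcal U_{a,S}$. So the component $N_V$ vanishes in every $\mathcal U_{a,S}$, and (12) gives
$$\langle N_V,\Phi\rangle=0.\tag{15}$$

*Step 4: the contradiction.* Denote by a bar the image in the quotient where all letters commute. The element $e:=\bar Y=\prod_a(1+t_a)$ is supported on small contents. By uniqueness, $\bar N=0$ and $\bar G=e$. In particular, $N$ contains no word of length one.

Define a linear map $\phi$ on $\mathcal U$ that sends a word beginning with some $x_1t_a$ to its commutative image, and every other word to zero. This respects the relations of $\mathcal U$. Since all words of $N$ have length at least two, (14) gives
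$$\phi(Y)=\phi(G)+\phi(N)\,e.$$
From the definition of $Y$, we also have $\phi(Y)=-x_1(e-1)\prod_i(1+x_i)$. Therefore
$$\phi(N)=x_1(e^{-1}-1)\prod_i(1+x_i)-e^{-1}\phi(G),\qquad e^{-1}=\prod_a(1-t_a).$$
The term $e^{-1}\phi(G)$ is supported on small contents. Hence the coefficient of content $V$ in $\phi(N)$ is $(-1)^D$. By (13), $\langle N_V,\Phi\rangle=(-1)^{D+m-1}$, which contradicts (15). $\square$

We use the following theorem of Deligne [20, Corollaire 8.2.8]. Let $\mathcal X$ be a smooth complex projective variety. Let $\widetilde{\mathcal Z}\to\mathcal X$ be a morphism from a finite disjoint union of smooth projective varieties, with image $\mathcal Z$. Then the kernel of $H^*(\mathcal X;\mathbb Q)\to H^*(\mathcal X\setminus\mathcal Z;\mathbb Q)$ is the image of the Gysin map $H^*(\widetilde{\mathcal Z};\mathbb Q)\to H^*(\mathcal X;\mathbb Q)$.

**Lemma 3.** *If $1\le D<\tau$, there is a configuration for which no bundle map $L\to W^D$ is injective.*

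**Proof.** Put $p=(D+1)m$ and $\mathcal B=\operatorname{Gr}(m,\mathbb C^p)\times(\mathbb{CP}^p)^m$. Let $W$ and $\mathcal L_1,\dots,\mathcal L_m$ be the tautological bundles of the factors. Let $\mathcal X$ be the bundle of lines in $\operatorname{Hom}(\bigoplus_i\mathcal L_i,W)$ over $\mathcal B$. With $L_i=\mathcal L_i\otimes\mathcal O(-1)$, there is a tautological map $U:L\to W$ over $\mathcal X$.

Put $c_j=c_j(W)$, $x_i=c_1(L_i^*)$ and $h=c_1(\mathcal O(1))$. We use complex degrees, so that $c_j$ has degree $j$. These classes generate $H^*(\mathcal X;\mathbb Q)$. In degrees at most $p-m=Dm$, all relations follow from the projective bundle relation $\prod_iP(x_i)=0$. This product belongs to $\mathcal I$.

For nonempty $S\in\mathcal F$, let $\mathcal X_S\to\mathcal X$ be the bundle of lines $\ell\subset L_S$, and put $\zeta=c_1(\ell^*)$. Then $\prod_{i\in S}(\zeta-x_i)=0$, so integration along the fibres sends $g(\zeta)$ to $g[x_S]$.

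Let $\widetilde{\mathcal Z}_S\subset\mathcal X_S$ be the locus $U\ell=0$. View $\mathcal X_S$ as a projective bundle over $\mathbb P(\bigoplus_{i\in S}\mathcal L_i)$. Then $\widetilde{\mathcal Z}_S$ is a projective subbundle, cut out in each fibre by $m$ independent linear equations. It is therefore smooth, its cohomology is generated by restrictions from $\mathcal X_S$, and its class is $c_m(\ell^*\otimes W)=P(\zeta)$.

It follows that its Gysin image in $H^*(\mathcal X;\mathbb Q)$ consists of classes $(gP)[x_S]$ with $g\in H^*(\mathcal X;\mathbb Q)[t]$. By the Leibniz rule for divided differences, these lie in the ideal generated by $\mathcal I$.

Let $\mathcal X^\circ$ be the complement of the images of all $\widetilde{\mathcal Z}_S$. It is the set where $U$ is injective on every $L_S$ with $S\in\mathcal F$. The class $(P^D)[x_{[m]}]$ has degree $Dm-m+1\le Dm$. If it vanished on $\mathcal X^\circ$, Deligne's theorem would place the corresponding polynomial in $\mathcal I\,\mathbb Q[c,x,h]$. Setting $h=0$ would contradict Lemma 2.

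So this class is nonzero on $\mathcal X^\circ$, and hence on some compact subpolyhedron $\mathcal K\subset\mathcal X^\circ$. The restriction of $U$ to $\mathcal K$ is a configuration. If $L$ embedded in $W^D$ over $\mathcal K$, the Whitney sum formula would make $Q(t)$ a divisor of $P(t)^D$ in $H^*(\mathcal K;\mathbb Q)[t]$. The class would then vanish on $\mathcal K$, a contradiction. $\square$

### 2.4. The Minimal Memory and the Optimal Rate

**Theorem 2** (Barrier Theorem). *Let $1\le d\le\tau-2$. There is a constant $C=C(\mathcal F,d)$ with the following property. If a scheme with memory $d$ and cost $q\ge1$ is consistent on $\mathcal S_\kappa$ and satisfies $\rho(T)\le\Lambda$ there, with $\Lambda\ge1$, then*
$$|\det(I-T_0)|\le C\Lambda^d\,\frac{q^2}{\kappa}.\tag{16}$$
*All coefficients, shifts and functions of the scheme may depend on $\kappa$.*

**Proof.** Take the configuration of Lemma 3 with $D=d+1$, and put $C=4^{d+1}m^3/\gamma^2$. If (16) failed, Lemma 1 would give an embedding $L\to W^{d+1}$. $\square$

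**Theorem 3** (Minimal Memory Theorem). *Let $d\ge1$. An unconditionally convergent scheme with memory $d$ exists if and only if $d\ge\tau-1$.*

*For schemes that use only the solves (b), this remains true if (4) is replaced by the requirement that $x^{(k)}\to A^{-1}b$.*

**Proof.** Theorem 1 gives sufficiency. Conversely, an unconditionally convergent scheme has $\det(I-T_0)\ne0$. If $d\le\tau-2$, this contradicts (16) with $\Lambda=1$ as $\kappa\to\infty$.

For the last assertion, let $d\le\tau-2$ and take the configuration of Lemma 3 with $D=d+1$. Use the matrices (7) with small real $s\neq0$. By (8), every solve is bounded, has off-diagonal blocks $O(s)$, and has $L$-block equal to its scalar value plus $O(s^2)$. These estimates are uniform in $\kappa$ and on $\mathcal K$, and they pass to $T,R,E,F$.

For $b=(0,\xi)$, let $(z_W,z_L)=(I-T)^{-1}Rb$ be the limit state. Suppose that $U\xi=0$ and $z_W=0$. The $L$-components of (3) are then $O(s^2)$ perturbations of the convergent scalar scheme. So the output has $L$-component $\xi/m+O(s^2)|\xi|$.

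By (10), the exact solution has $L$-component $\xi\big/\big(m+(\kappa-1)s^2/(1+s^2)\big)$. Fixing $s$ small and then $\kappa$ large forces $\xi=0$. Thus $\xi\mapsto(U\xi,z_W)$ embeds $L$ in $W^{d+1}$, contrary to Lemma 3. $\square$

Since Theorem 1 covers non-Hermitian blocks, the minimal memory is the same for blocks with positive semidefinite Hermitian parts and nonsingular sum.

Next we optimize the parameters. Let $\rho_*(q,\kappa)$ be the infimum of $\sup_{\mathcal S_\kappa}\rho(T)$ over all schemes with memory one and cost at most $q$ that are consistent on $\mathcal S_\kappa$.

**Theorem 4** (Optimal Rate Theorem). *If $\tau=2$, then $1-\rho_*(2,\kappa)\ge1/(1+\sqrt{m\kappa})$. If $\tau\ge3$, there are positive constants $C_1,C_2$, depending only on $\mathcal F$, such that for all $q\ge m$ and $\kappa>1$,*
$$C_1\min\{1,q^2/\kappa\}\le1-\rho_*(q,\kappa)\le C_2\min\{1,q^2/\kappa\}.$$

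**Proof.** For $\tau=2$, use (5) with $d=1$ and $\alpha=\sqrt{m\kappa}$. Then $T=\frac12(I+V_1V_0)$, where $V_j=(\alpha I-B_j)(\alpha I+B_j)^{-1}$. The spectra of the $B_j$ lie in $[1,m\kappa]$. So $\|V_j\|\le(\alpha-1)/(\alpha+1)$, which gives the first claim.

Let $\tau\ge3$. If $\rho(T)\le1$ on $\mathcal S_\kappa$, then (16) gives $|T_0|\ge1-Cq^2/\kappa$. This proves the upper bound on $1-\rho_*$.

For the lower bound, take a cycle of $r=\lfloor q/m\rfloor\ge q/(2m)$ Richardson steps with the Chebyshev parameters for $[m,m\kappa]$. It uses $mr\le q$ multiplications by blocks. The Chebyshev polynomial of degree $r$ is at least $1+r^2t$ at $1+t$ for $t\ge0$. Hence the convergence factor is at most $\big(1+2r^2/(\kappa-1)\big)^{-1}$. $\square$

## 3. Splitting Preconditioners

If $\tau=2$, the alternating construction gives the preconditioner
$$\mathcal P(\alpha)=\frac1{2\alpha}(\alpha I+B_1)(\alpha I+B_0),$$
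of which the TBS preconditioner [1] is an instance. The matrix $I-\mathcal P(\alpha)^{-1}A$ is similar to $V_1V_0$. For SPD blocks, the eigenvalues of $\mathcal P(\alpha)^{-1}A$ therefore lie in the disc $|\lambda-1|<1$. On $\mathcal S_\kappa$, the choice $\alpha=\sqrt{m\kappa}$ makes the ratio of their largest and smallest moduli at most $\sqrt{m\kappa}$. Both properties are lost when $\tau\ge3$.

**Theorem 5.** *Let $\tau\ge3$, and let $\mathcal P^{-1}$ be a block formula with $q$ operations, possibly depending on $\kappa$. Then there is a tuple in $\mathcal S_\kappa$ for which $\mathcal P^{-1}A$ is singular or satisfies*
$$\frac{\max|\lambda(\mathcal P^{-1}A)|}{\min|\lambda(\mathcal P^{-1}A)|}\ge\frac{\kappa}{4C(q+m)^2},\qquad C=C(\mathcal F,1).$$
*If the formula is independent of $\kappa$ and is nonzero for the scalar blocks $A_i=1$, then $\rho(\mathcal P^{-1}A)$ is unbounded over SPD tuples.*

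**Proof.** Let $\lambda_0$ be the value of $\mathcal P^{-1}A$ for the scalar blocks $A_i=1$. We may assume that $\lambda_0\ne0$. Put $\varrho=\sup_{\mathcal S_\kappa}\rho(\mathcal P^{-1}A)$.

If $\varrho<\infty$, the scheme $z^+=z+\varrho^{-1}\mathcal P^{-1}(b-Az)$ is consistent, has cost $q+m$, and satisfies $\rho(T)\le2$. Theorem 2 gives $|\lambda_0|/\varrho\le2C(q+m)^2/\kappa$. So, whether $\varrho$ is finite or not, some tuple in $\mathcal S_\kappa$ has
$$\rho(\mathcal P^{-1}A)\ge\frac{|\lambda_0|\,\kappa}{4C(q+m)^2}.$$
Its direct sum with the scalar tuple proves the first claim. Letting $\kappa\to\infty$ proves the second. $\square$

## 4. Examples

**Example 1.** Theorem 3 gives the following minimal memories.

1. If any $k<m$ blocks may be solved together, the minimal memory is $\lceil m/k\rceil-1$. An unconditionally convergent one-vector iteration must then be able to solve at least half of the blocks at once.
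2. Let the blocks be the vertices of a graph, and let $\mathcal F$ consist of its independent sets. Two stored vectors suffice exactly when the graph is 3-colourable. Deciding this from the graph is NP-complete [21].
3. Index the blocks by the $r$-element subsets of $[2r]$. For each $v\in[2r]$, allow the blocks whose index contains $v$ to be solved together. Each of these groups contains half of the blocks. Every configuration thus has $\operatorname{rank}L\le2\operatorname{rank}W$, and no comparison of ranks excludes $d=1$. However, a set meeting all $r$-element subsets of $[2r]$ needs $r+1$ elements. Hence $\tau=r+1$, and $r$ vectors are necessary.

**Example 2.** We return to (1), whose blocks have a special form. Write
$$A=\sum_{j=1}^3\Sigma_j\otimes M_j,\qquad \Sigma_1=I_2,\quad\Sigma_2=\begin{bmatrix}0&\mathrm i\\ \mathrm i&0\end{bmatrix},\quad\Sigma_3=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$
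with $M_1=M$, $M_2=\sqrt\beta\,\omega M_\sigma$ and $M_3=\sqrt\beta K$.

Here we allow a scheme to combine the two components of $x$ and $b$ freely, as the rotations in [6,7] do. Its operations are functions of one matrix $M_j$ at a time, and its memory is counted in vectors of length $n$. For constant conductivity, $M_2$ is a multiple of $M_1$, and TBS needs two such vectors. For an independent conductivity matrix, the memory doubles.

**Theorem 6.** *A scheme of this kind that satisfies (4) and $\rho(T)<1$ for all SPD triples $(M_1,M_2,M_3)$ exists if and only if it may store at least four vectors of length $n$.*

**Proof.** For sufficiency, apply (5) to the three blocks $\Sigma_j\otimes M_j$. This stores two vectors of length $2n$. For $j=2,3$,
$$(\alpha I+\Sigma_j\otimes M_j)^{-1}=(\alpha I-\Sigma_j\otimes M_j)\big(I_2\otimes(\alpha^2I+M_j^2)^{-1}\big),$$
so only functions of single matrices occur.

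For necessity, suppose that $d$ vectors are stored. Write $\mathbb C^{10}=\mathbb Ce_0\oplus H_1\oplus H_2\oplus H_3$ with $\dim H_j=3$. For each $j$, choose linearly independent positive vectors $\lambda^{j1},\lambda^{j2},\lambda^{j3}\in\mathbb R^3$ whose $j$-th entries equal $1$. Let $D_i$ be diagonal, with entry $1$ at $e_0$ and entry $\lambda_i^{jl}$ at the $l$-th basis vector of $H_j$. For $y_j\in H_j$, put
$$\Pi_j=\frac{(e_0+y_j)(e_0+y_j)^{\mathsf T}}{1+y_j^{\mathsf T}y_j},\qquad M_j=D_j+(\kappa-1)\Pi_j.$$
For real $y=(y_1,y_2,y_3)$, these matrices are SPD and $f(M_j)=f(D_j)+(f(\kappa)-f(1))\Pi_j$. As in Lemma 1, this extends the scheme and the identities (4) to complex $y$.

The matrices $\Sigma_2$ and $\Sigma_3$ anticommute and have square $-I_2$. Hence $\Gamma_{jl}=\sum_i\lambda_i^{jl}\Sigma_i$ has inverse $|\lambda^{jl}|^{-2}\sum_i\lambda_i^{jl}\Sigma_i^{-1}$. By linear independence, there are numbers $a_{jl}$ with $\Sigma_j^{-1}=\sum_la_{jl}\Gamma_{jl}^{-1}$. For large $\kappa$, choose $y=y(\kappa)$ with
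$$y_{jl}^2=-\frac{a_{jl}}{\kappa-1+\sum_{l'}a_{jl'}}.$$
Then $y(\kappa)\to0$ and $(\kappa-1)y_{jl}^2/(1+y_j^{\mathsf T}y_j)=-a_{jl}$.

Substitution shows that the compression of $A$ to $\mathbb C^2\otimes H_j$ annihilates the vectors $(y_{jl}\Gamma_{jl}^{-1}v)_{l=1,2,3}$ for all $v\in\mathbb C^2$. Different spaces $H_j$ are not coupled directly, so this gives six independent vectors. The two rows belonging to $e_0$ impose two more conditions. Thus $\dim\ker A\ge4$, and (4) yields $\dim\ker(I-T)\ge4$ at $y(\kappa)$.

Each coefficient of the characteristic polynomial of $T(y)$ is a polynomial in $y$, of degree bounded independently of $\kappa$, divided by a fixed power of $\prod_j(1+y_j^{\mathsf T}y_j)$. These coefficients are uniformly bounded on the real unit ball, because $\rho(T)<1$ there. By equivalence of norms on polynomials of bounded degree, they are equicontinuous near $0\in\mathbb C^9$.

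At $y=0$ we have $T=T'_\kappa\oplus T''$. Here $T'_\kappa$ has order $d$, while $T''$ is independent of $\kappa$ and $\rho(T'')<1$. Along a subsequence, the characteristic polynomials at $0$ and at $y(\kappa)$ have a common limit. The number $1$ is a root of this limit with multiplicity at most $d$ and at least $4$. Hence $d\ge4$. $\square$

## 5. Conclusions

For consistent stationary linear schemes built from the operations (a) and (b), unconditional convergence requires exactly $\max\{1,\tau-1\}$ stored vectors. Repeated solves, multiplications by the blocks and overlapping groups do not reduce this number below what a plain partition achieves. In this sense the merging step of TBS cannot be avoided. When two groups do not cover the blocks, optimally tuned one-vector iterations have the worst-case order of Chebyshev cycles, and preconditioners obey the corresponding spectral bound.

The lower bounds are worst-case statements over SPD tuples. We do not claim that the test matrices arise from a given finite element discretization, and the constant in Theorem 2 is not explicit. Iterations whose coefficients change from step to step or depend on inner products are not covered by Theorems 2–4.
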